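# The Polar Memorization Clock without Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is useful between the time it learns population structure and the time it fits its training set. Wang, Wang and Cai (2026) showed that Muon's polar updates shorten this interval in an aligned random-feature model, where the amplitude of the target sets the memorization time. We determine what survives without alignment. On every least-squares problem, in every dimension, polar flow reaches the empirical optimum exactly after exposure at most $8R(1+\log_2\kappa)$. Here $R$ is the spectral norm of the optimum and $\kappa$ is the condition number. Before arrival, the error in every output direction decays exponentially at a rate depending only on $R$. The logarithm is necessary up to lower-order factors: some problems need exposure of order $R\log\kappa/(\log\log\kappa)^5$, whereas $R\sqrt{\log\kappa}$ suffices for a single output. Finally, a fixed step size can reverse the conclusion. For a generic full-rank population readout in a spectrally separated model, polar flow memorizes $n$ samples in time $\Theta(\sqrt n)$, but fixed-step polar descent needs $\Theta(n)$ steps.

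## 1 Introduction

Diffusion models usually produce good samples well before they reproduce their training data. Under gradient descent the delay grows linearly with the dataset size $n$, because sample-specific detail lies at covariance eigenvalues of order $1/n$ (Bonnaire et al., 2025). Whether an optimizer can escape this dependence decides how much room it leaves for early stopping.

Wang, Wang and Cai (2026) ask this question for Muon, which replaces a matrix update by its polar factor (Jordan et al., 2024). In their model every coefficient of the target is learned at the same speed, whatever its eigenvalue. Memorization is then governed by *polar exposure*, the integrated polar step length, and their controller is designed to limit that quantity.

Their analysis assumes alignment. The right singular vectors of the target must be covariance eigenvectors, and population structure and empirical detail must occupy orthogonal output directions. The second requirement cannot hold when the population readout has full output rank. Without alignment, different curvature scales compete for the same outputs and the singular vectors rotate. Convexity alone then gives polynomial decay of the loss. Strong convexity gives arrival by exposure $R\sqrt{d\kappa}$ for $d$ outputs, which restores a polynomial dependence on the covariance.

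We prove three results.

- **The amplitude clock holds on every least-squares problem** (Theorem 1). Polar flow arrives exactly at an exposure between $R$ and $8R(1+\log_2\kappa)$. Every output direction converges exponentially at a rate independent of covariance and dimension.
- **The upper bound is nearly sharp** (Theorem 2). The worst-case arrival exposure is $R(\log\kappa)^{1-o(1)}$. This separates matrix polar flow from normalized gradient flow on vectors.
- **Fixed steps restore the linear delay** (Theorem 3). A generic full-rank population block keeps oscillating and occupies every output direction. Memorization then takes $\Theta(n)$ steps, although polar updates are never switched off.

## 2 Related work

Bonnaire et al. (2025) identified separate generalization and memorization times in diffusion training. Latourelle-Vigeant et al. (2026) and Urfin et al. (2026) develop this picture in kernel regimes. We use the model and memorization readout of Wang, Wang and Cai (2026), whose aligned solution is our starting point.

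Condition-free results for Muon have been obtained when the dynamics decouple, exactly or approximately, along singular directions (Ma et al., 2026; Dragutinović et al., 2026). Linear rates for general quadratics depend on the smallest eigenvalue (Lau et al., 2025; Jawanpuria et al., 2026). Liu et al. (2026) analyze a smoothed polar flow using sublevel-set radii and Polyak–Łojasiewicz constants. The closest upper bound is that of Shen et al. (2026), who obtain geometric decay of the total loss, down to a step-size floor, assuming a spectral-norm bound on the whole trajectory. For one output, polar flow is gradient flow at unit speed. Its arrival time is a path length, for which Gupta et al. (2021) prove the sharp worst-case order $R\sqrt{\log\kappa}$.

Two-cycles are known for normalized gradient descent (Arora et al., 2022) and for Muon on isotropic quadratics (Gonon et al., 2026). Chen et al. (2026) record the recursion $P\mapsto|P-H|$ that we use in Appendix D. Our proof that it becomes periodic after finitely many steps adapts the reflection argument of Motzkin and Schoenberg (1954). The monotone energy in that appendix is analogous to that of Goles and Olivos (1980). We also use Lyapunov equations, the $K$-method of interpolation (Bergh and Löfström, 1976) and subgradient flows (Brézis, 1973).

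## 3 Amplitude sets the clock on every least-squares problem

A random-feature denoiser $y\mapsto W\phi(y)$, with $W\in\mathbb R^{d\times p}$, has excess training loss

$$L(W)=\|W-W_{\rm emp}\|_K^2,\qquad \langle X,Y\rangle_K=\operatorname{tr}(XKY^\top).$$

Here $K$ is the empirical feature covariance and $W_{\rm emp}\ne0$ is the minimum-norm optimum. Training starts at zero and stays in the range of $K$, so we restrict to that range and assume $K\succ0$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. Set $R=\|W_{\rm emp}\|$ and $\kappa=\lambda_{\max}(K)/\lambda_{\min}(K)$.

**Flow and Exposure.** Let $E=W-W_{\rm emp}$, $G=EK$ and $S=(GG^\top)^{1/2}$. The compact polar factor is $\operatorname{polar}(G)=S^+G$. We study

$$\dot W=-a(t)\operatorname{polar}(G)-g(t)G,\qquad A(t)=\int_0^t a(s)\,ds, \tag{1}$$

with piecewise constant $a,g\ge0$. We call $A(t)$ the exposure. *Polar flow* is the case $a=1$, $g=0$. The controlled flow of Wang, Wang and Cai has $a=\alpha\eta$ and $g=(1-\alpha)\gamma$. Equation (1) has a unique solution, including through changes of rank (Appendix A).

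An *octave* is an interval $(\lambda/2,\lambda]$. Let $\Pi_j$ be the spectral projector of $K$ for the octave with upper end $2^{-j}\lambda_{\max}(K)$.

**Theorem 1 (Amplitude clock without alignment).** *For every $K$ and $W_{\rm emp}$, the solution of (1) has the following properties.*

*(a) For every output direction $x\in\mathbb R^d$,*

$$\|x^\top E_t\|_K\le e^{-A(t)/(5R)}\,\|x^\top E_0\|_K .$$

*(b) We have $W_t=W_{\rm emp}$ as soon as*

$$A(t)\ge 8\sum_j\|W_{\rm emp}\Pi_j\|.$$

*The right-hand side is at most $8R(1+\log_2\kappa)$. If $g=0$, arrival requires $A(t)\ge R$.*

*(c) For every readout $V\neq0$,*

$$L(W_t)\le 2L(V)+e^{-A(t)/(4\|V\|)}L(0).$$

The proof (Appendix B) does not bound $\|E_t\|$ directly. It uses the solution $\mathcal G$ of $K\mathcal G+\mathcal GK=E^\top E$, which decreases in the semidefinite order. This keeps the error in each octave within $\sqrt2$ of its initial norm. Interpolation across octaves then gives the matrix inequality $EKE^\top\preceq5RS$.

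**Near-Optimal Use of Exposure.** Let $R_\varepsilon$ be the least spectral norm of a readout with loss at most $\varepsilon L(0)$. No path of unit spectral speed reaches that loss before time $R_\varepsilon$. By part (c), polar flow reaches it by time $4R_{\varepsilon/4}\log(2/\varepsilon)$. The clock is therefore informative even when tiny eigenvalues make $R$ very large.

**Consequences for Memorization.** Write $W_{\rm emp}=W_{\rm pop}+\Delta$, the sum of the population readout and the empirical fluctuation. Memorization is measured by

$$\mathrm{mem}(W)=\frac{\langle W-W_{\rm pop},\Delta\rangle_K}{\|\Delta\|_K^2},$$

and the memorization time is the first crossing of $1/2$. We formalize spectral separation as

$$K=\operatorname{diag}(\Lambda_n,K_n'),\qquad W_{\rm pop}=[X_n^\star\mid0],\qquad \Delta=[0\mid Y_n^\star], \tag{2}$$

where $\|X_n^\star\|\le c_2$, and where $\|Y_n^\star\|_F^2/n$ and all eigenvalues of $\Lambda_n$ and $nK_n'$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Nothing is assumed about singular vectors.

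Only boundedly many octaves are occupied in (2), so polar flow arrives at time $\Theta(R)$. If $\Delta$ has $r\le n$ comparable nonzero singular values, this time is $\Theta(\sqrt{n/r})$. The aligned scaling thus holds without alignment, and it holds for exact fitting of the empirical optimum. Part (b) also shows that any schedule with infinite total exposure reaches $W_{\rm emp}$ in finite time.

## 4 Limits of the amplitude clock

### 4.1 The logarithm is necessary

Aligned problems arrive at time exactly $R$, and single-output problems by time $O(R\sqrt{\log(2\kappa)})$. General problems can be slower than both.

**Theorem 2 (A nearly matching lower bound).** *There is an absolute constant $C$ with the following property. For every large integer $k$, there is a problem with $R\le5$ and $\log(d\kappa)\le Ck^52^k$ on which polar flow satisfies*

$$L(W_t)\ge \frac{L(0)}{100\,d\kappa}\qquad\text{at }t=2^k .$$

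*Consequently, for large $\kappa$, the worst arrival time over problems with $R=1$ and condition number at most $\kappa$ lies between*

$$\frac{c\log\kappa}{(\log\log\kappa)^5}\qquad\text{and}\qquad 8(1+\log_2\kappa),$$

*where $c>0$ is absolute.*

The same examples rule out replacing $A/R$ in Theorem 1(a) by $(A/R)^{1+\epsilon}$ for any $\epsilon>0$.

The construction (Appendix C) uses the fact that, at widely separated scales, high-curvature columns are fitted first while the others wait. A Toeplitz block with binomial entries keeps all outputs busy for one unit of time, yet is almost zero on a subspace of outputs. We place the next problem inside that subspace. The delays add while the spectral norm barely grows. A fixed-point argument joins the stages so that their errors are not amplified.

### 4.2 Fixed steps restore the linear delay

Full-batch Muon with exact polar factors, momentum $\beta$ and step $\eta$ follows polar flow when $\eta$ is small. After $k$ steps, its squared $K$-distance from the flow at time $k\eta$ is at most

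$$\frac{4k\eta^2d\,\|K\|}{1-\beta} \tag{3}$$

(Appendix A). Under (2) with fixed $d$, the flow memorizes at time $\Theta(\sqrt n)$, and (3) transfers this clock to steps $\eta=o(n^{-1/2})$. A step size held fixed as $n$ grows behaves differently.

We take a population block with exactly $d$ columns. This models nondegenerate Gaussian data, whose population denoiser is an invertible linear map of the $d$ inputs.

**Theorem 3 (Linear delay at a fixed step size).** *Assume (2) with $d$ fixed, $\Lambda_n\to\Lambda$ and $X_n^\star\to X^\star$ in $\mathbb R^{d\times d}$. Run*

$$W_{k+1}=W_k-\eta\operatorname{polar}(G_k),\qquad W_0=0,$$

*and let $k_{\rm mem}$ be the first step with $\mathrm{mem}(W_k)\ge1/2$.*

*(a) For every $\eta>0$, every $\Lambda$ and Lebesgue-almost every $X^\star$, we have $k_{\rm mem}=\Omega(n)$.*

*(b) There is $\eta_0>0$, depending only on $d,c_1,c_2$, such that $k_{\rm mem}=O(n)$ for each fixed $\eta\le\eta_0$.*

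*The implied constants may depend on $\eta,d,c_1,c_2,\Lambda$ and $X^\star$.*

Run on its own, the population block enters an exact two-cycle after finitely many steps. Generically, both points of the cycle have invertible gradients. The fluctuation perturbs this cycle by only $O(1/n)$ per step, so $\eta S^{-1}$ stays bounded for $\Omega(n)$ steps. During that time the fluctuation is trained with bounded gain, and its small eigenvalues again set the pace (Appendix D). The aligned model cannot show this effect, because it gives the fluctuation output directions of its own.

## 5 Discussion and conclusion

For the flow, alignment is unnecessary: amplitude determines the time of exact memorization up to a logarithm, and that logarithm is nearly attained. For the discrete algorithm, the limits $\eta\to0$ and $n\to\infty$ need not commute. The exposure required to memorize the same data is $\Theta(\sqrt n)$ in one order and $\Theta(n)$ in the other. An exposure budget should therefore be read together with the step size at which it is spent.

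**Limitations.** All results concern fixed features and exact gradients. Theorems 1 and 2 leave a gap of $(\log\log\kappa)^5$, and the slow examples have very large dimension. Theorem 3 assumes spectral separation, a square population block and no momentum. Its constants are not uniform in $\eta$, so step sizes between $n^{-1/2}$ and a constant remain open.

# APPENDIX

## A Well-posedness and small steps

A solution of (1) is a locally Lipschitz curve satisfying it almost everywhere. Differential statements below hold almost everywhere. We write $U=\operatorname{polar}(G)$, and an inner product without a subscript is Frobenius.

**Existence.** For a finite convex function $f$ on a Euclidean space, $\dot z\in-\partial f(z)$ has a Lipschitz solution from every initial point. Its right derivative is minus the element of $\partial f(z)$ of least norm (Brézis, 1973, Theorem 3.1).

On each interval where $a,g$ are constant, apply this to $f(G)=a\|G\|_*+\frac g2\|G\|_F^2$ with the inner product $\langle\cdot,\cdot\rangle_{K^{-1}}$. The subgradients are $(aU+gG+aZ)K$, where $\|Z\|\le1$, $G^\top Z=0$ and $ZG^\top=0$. Their squared norm is $\|aU+gG\|_K^2+a^2\|Z\|_K^2$. It is least at $Z=0$, which gives (1).

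**Lemma 1 (Stability).** *Let $E$ solve (1). Let $\dot{\tilde E}=-a\tilde U-g\tilde G$, where $\tilde G=\tilde EK$, $\|\tilde U\|\le1$ and $\langle\tilde U,\tilde G\rangle\ge\|\tilde G\|_*-\epsilon$. Then*

$$\|E_t-\tilde E_t\|_K^2\le\|E_0-\tilde E_0\|_K^2+2\epsilon A(t).$$

**Proof.** Duality of the spectral and nuclear norms gives $\langle U-\tilde U,G-\tilde G\rangle\ge-\epsilon$. The left side has derivative $-2a\langle U-\tilde U,G-\tilde G\rangle-2g\|G-\tilde G\|_F^2\le2a\epsilon$. ∎

Taking $\epsilon=0$ shows that the flow is unique and nonexpansive in $\|\cdot\|_K$.

**Proof of (3).** Interpolate the Muon iterates linearly, with step $k$ at time $k\eta$. Up to a positive factor, the momentum buffer is an average of past gradients with mean lag at most $\beta/(1-\beta)$. It therefore differs from the interpolated gradient by $DK$ with $\|D\|\le\eta/(1-\beta)$. Lemma 1 applies with $\epsilon=2\eta d\|K\|/(1-\beta)$. ∎

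## B Proof of the amplitude clock

**Lemma 2 (Octaves stay bounded).** *Let $F$ be locally Lipschitz with $\dot F=-J(t)FK$, where $J(t)\succeq0$. If $\Pi$ is the spectral projector of $K$ for any octave, then $\|F_t\Pi\|\le\sqrt2\,\|F_0\Pi\|$.*

**Proof.** The matrix $F\Pi$ solves the same equation. We may thus restrict to the range of $\Pi$ and assume $\frac\lambda2I\preceq K\preceq\lambda I$. The unique solution of $K\mathcal G+\mathcal GK=F^\top F$ is

$$\mathcal G=\int_0^\infty e^{-sK}F^\top Fe^{-sK}\,ds\succeq0,$$

and $\|\mathcal G\|\le\|F\|^2/\lambda$. With $D=F^\top JF\succeq0$, we have $\frac{d}{dt}F^\top F=-(KD+DK)$. Hence $\dot{\mathcal G}=-D\preceq0$, and

$$\|F_t\|^2\le2\lambda\|\mathcal G_t\|\le2\lambda\|\mathcal G_0\|\le2\|F_0\|^2.\qquad∎$$

**Lemma 3 (Interpolation across octaves).** *If $\|E\Pi\|\le\sqrt2R$ for every octave, then $M:=EKE^\top\preceq5RS$.*

**Proof.** Let $P=(G^\top G)^{1/2}$. We first show that $P\preceq5RK$.

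Suppose $w$ is supported on eigenvalues at most $u$. Split it into components $w_j$ in the octaves with upper ends $2^{-j}u$. By Cauchy–Schwarz,

$$\|Pw\|^2=\|EKw\|^2\le2R^2\Big(\sum_j(2^{-j}u)^{1/4}\|K^{3/4}w_j\|\Big)^2\le2(2+\sqrt2)R^2u^{1/2}\|K^{3/4}w\|^2 .$$

Diagonalizing $P$ gives, for every vector $v$,

$$v^\top Pv=\frac2\pi\int_0^\infty v^\top P^2(P^2+s^2I)^{-1}v\,ds=\frac2\pi\int_0^\infty\min_w\big(\|v-w\|^2+s^{-2}\|Pw\|^2\big)\,ds .$$

Choose for $w$ the part of $v$ on eigenvalues at most $s/(4R)$. In an eigenbasis of $K$, this yields

$$v^\top Pv\le\frac2\pi\sum_iv_i^2\Big(4R\lambda_i+\frac{2(2+\sqrt2)R^2\lambda_i^{3/2}}{\sqrt{4R}}\int_{4R\lambda_i}^\infty s^{-3/2}ds\Big)=\frac{2(6+\sqrt2)}{\pi}R\,v^\top Kv .$$

The constant is less than $5$, so $\|K^{-1/2}P^{1/2}\|^2\le5R$. This implies $PK^{-1}P\preceq5RP$. Since $G=UP$ and $S=UPU^\top$, we get $M=UPK^{-1}PU^\top\preceq5RS$. ∎

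**Proof of Theorem 1(a).** Lemma 2 applies to $E$ with $J=aS^++gI$. By Lemma 3,

$$\dot M=-2aS-2gS^2\preceq-2aS\preceq-\frac{2a}{5R}M. \tag{4}$$

Evaluate this on $x$ and integrate. ∎

**Proof of Theorem 1(b).** Put

$$\ell_j=2^{-j}\lambda_{\max}(K),\qquad s_j=\|W_{\rm emp}\Pi_j\|,\qquad r_j=\sum_{i\ge j}\sqrt{2\ell_i}\,s_i .$$

Split $M$ at the eigenvalue $\ell_{j+1}$ and apply Lemma 2 to the lower part. This gives

$$M\preceq\ell_{j+1}^{-1}S^2+r_{j+1}^2I\preceq\big(\ell_{j+1}^{-1/2}S+r_{j+1}I\big)^2 .$$

The square root is operator monotone, so $S\succeq\sqrt{\ell_{j+1}}\,(M^{1/2}-r_{j+1}I)$.

Let $\rho=\|M\|^{1/2}$, which is nonincreasing by (4). At a time where $\rho$ and $M$ are differentiable, a unit top eigenvector $x$ of $M$ satisfies

$$2\rho\dot\rho=x^\top\dot Mx\le-2a\sqrt{\ell_{j+1}}\,(\rho-r_{j+1}).$$

Thus $\dot\rho\le-a\sqrt{\ell_{j+1}}/2$ whenever $\rho>2r_{j+1}$. Passing from $\rho\le2r_j$ to $\rho\le2r_{j+1}$ therefore takes exposure at most

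$$\frac{4(r_j-r_{j+1})}{\sqrt{\ell_{j+1}}}=8s_j .$$

We have $\rho(0)\le r_0$, and $r_j=0$ for $j>\log_2\kappa$. Summing over $j$ proves the upper bound. If $g=0$, then $\|W_t\|\le A(t)$, which proves the lower bound. ∎

**Proof of Theorem 1(c).** We first establish

$$\sqrt{L(W_t)}\le2\sqrt{\|V\|\,\|G_t\|_*}+\sqrt{L(V)}. \tag{5}$$

Replace $S^+$ in (1) by $(S^2+\epsilon^2I)^{-1/2}$. By Lemma 1, with error $d\epsilon$, this smoothed flow converges to the original one as $\epsilon\to0$. It suffices to prove (5) for the smoothed flow.

That flow has the form $\dot E=-J(t)EK$ with $J\succeq0$ locally bounded. Write $E=F+H$, where both terms solve this same linear equation, with $F_0=-V$ and $H_0=V-W_{\rm emp}$. Since $\frac d{dt}\|H\|_K^2=-2\operatorname{tr}(JHK^2H^\top)\le0$, we have $\|H_t\|_K^2\le L(V)$.

Let $x$ be a unit eigenvector of $S$ with eigenvalue $\sigma$, and fix $\lambda>0$. The part of $x^\top E$ on eigenvalues above $\lambda$ has squared $K$-norm at most $\sigma^2/\lambda$. By Lemma 2, the part of $x^\top F$ on the remaining eigenvalues has squared $K$-norm at most $\sum_{j\ge0}2^{-j}\lambda\cdot2\|V\|^2=4\lambda\|V\|^2$. Hence

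$$\|x^\top E\|_K\le\inf_{\lambda>0}\big(\sigma^2/\lambda+4\lambda\|V\|^2\big)^{1/2}+\|x^\top H\|_K=2\sqrt{\|V\|\sigma}+\|x^\top H\|_K .$$

Taking the $\ell^2$ norm over an orthonormal eigenbasis of $S$ proves (5).

Squaring gives $L(W_t)\le8\|V\|\|G_t\|_*+2L(V)$. Along the original flow,

$$\dot L\le-2a\|G\|_*\le-\frac{a}{4\|V\|}\big(L-2L(V)\big),$$

and integration finishes the proof. ∎

## C Construction of slow problems

Throughout this appendix, $\dot E=-\operatorname{polar}(EK)$. The flow has spectral speed at most one. It commutes with left multiplication by an isometry, and with adding zero columns in a new diagonal block of $K$.

**Lemma 4 (A square block shields lower scales).** *Let $K=\operatorname{diag}(\Lambda,K')$ with $\Lambda\succeq\lambda I_d$, $\|K'\|\le\lambda/\Gamma$ and $\Gamma\ge1$. Write $E_t=[X_t\mid Z_t]$, and suppose $X_0\Lambda$ is symmetric positive definite. Suppose also that $\|Z_t\|\le10$ and $\sigma_{\min}(X_0-tI)\ge2\sigma$ on $[0,t_1]$, where $t_1\le1$. If $\theta:=10/(\sigma\Gamma)<\sigma/2$, then on this interval*

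$$\big\|E_t-[X_0-tI\mid Z_0]\big\|\le3\theta .$$

**Proof.** Work up to the first time at which $\sigma_{\min}(X_t)=\sigma$. Until then $S\succeq\sigma\lambda I$ and the flow is smooth. Write $U=[V\mid V']$, so that $SV=X\Lambda$, $SV'=ZK'$ and $\|V'\|\le\theta$.

With $B=UKU^\top$, we have $\frac d{dt}S^2=-(BS+SB)$, so $\dot S=-B$. Differentiating $SV=X\Lambda$ gives

$$S\dot V=V'K'V'^\top V-V\Lambda(I-V^\top V).$$

Since $VV^\top+V'V'^\top=I$ and $V$ is invertible,

$$\Lambda(I-V^\top V)=\Lambda V^{-1}V'V'^\top V=X^{-1}ZK'V'^\top V .$$

Both terms of $S\dot V$ thus have norm at most $\lambda\theta^2$. It follows that $\|\dot V\|\le2\theta^2/\sigma\le\theta$.

At time zero, operator monotonicity gives $X_0\Lambda\preceq S_0\preceq X_0\Lambda+\|Z_0K'\|I$. Hence $\|V_0-I\|\le\theta$ and $\|V_t-I\|\le2\theta$. Integrating gives $\|X_t-(X_0-tI)\|\le2\theta<\sigma$ and $\|Z_t-Z_0\|\le\theta$. In particular $\sigma_{\min}(X_t)$ never falls to $\sigma$ on $[0,t_1]$. ∎

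**Parameters.** Fix a large integer $k$ and set

$$\delta=2^{-3k^3},\qquad \sigma=\delta^{2k},\qquad \Gamma=\sigma^{-3}=2^{18k^4},\qquad \omega=e^{-\sqrt\Gamma},\qquad r=5k\delta .$$

**Lemma 5 (Inserting a delay).** *Let $d=kN$ and $K=\operatorname{diag}(\Lambda,K')$, where $\Lambda=\operatorname{diag}(\lambda_1I_N,\dots,\lambda_kI_N)$, $\lambda_{j+1}=\lambda_j/\Gamma$ and $\|K'\|\le\lambda_k/\Gamma$. Let $E^\circ=[QT\mid Z]$ have norm at most $6$, with $Q$ orthogonal and $T$ strictly upper triangular in $N\times N$ blocks. Suppose its first $h\le k$ block columns vanish. For $b\in[2^{-k},1]$, start the flow from*

$$E^\circ+[Q(bI+T')\mid0],\qquad T'=\Lambda T^\top\Lambda^{-1}. \tag{6}$$

*Then $\|T'\|\le6k/\Gamma$. At time $b+(3k-1)\delta$, the state is within $r$ of $E^\circ$, and each of its first $h$ block columns has norm at most $\omega$.*

**Proof.** We may assume $Q=I$. Summing over block diagonals gives $\|T'\|\le6k/\Gamma$ and $\|\Lambda^{-1/2}T\Lambda^{1/2}\|\le6k/\sqrt\Gamma$. For $X_0=bI+T+T'$, the matrix $X_0\Lambda=b\Lambda+T\Lambda+\Lambda T^\top$ is therefore symmetric positive definite.

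Since $T^k=0$, for $t\le b-\delta$ we have

$$\|((b-t)I+T)^{-1}\|\le k(6/\delta)^k\le\frac1{3\sigma}.$$

Hence $\sigma_{\min}(X_0-tI)\ge2\sigma$, and Lemma 4 applies with $\theta=10\sigma^2$. At time $b-\delta$ the state is within $\delta+\|T'\|+3\theta\le2\delta$ of $E^\circ$. It stays within $r$ during the remaining time $3k\delta$.

Let $X_j$ be the $j$th block column and $\xi=\|X_j\|$. We have $\dot X_j=-\lambda_jS^+X_j$, and the range of $X_j$ lies in that of $S$. Evaluating on a top right singular vector gives $\dot\xi\le-\lambda_j\xi/\|S\|$ while $\xi>0$. In particular, block norms never increase.

Once all earlier blocks have norm at most $\omega$,

$$\|S\|=\|EK\|\le\lambda_j\big(k\Gamma^k\omega+\xi+7/\Gamma\big)\le\lambda_j(\xi+10/\Gamma).$$

Then $\xi+(10/\Gamma)\log\xi$ decreases at rate at least one. For $j\le h$ we start with $\xi\le2\delta$, so after time $3\delta$ we have $\xi\le e^{-\delta\Gamma/10}\le\omega$. Apply this to $j=1,\dots,h$ in turn. ∎

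**A Binomial Toeplitz Block.** For $1\le m\le k$, let $b_m=2^{1-k}\binom{k-1}{m-1}$, so that $\sum_m b_m=1$. Define $k\times(k+m-1)$ matrices by

$$F_1=b_1I_k,\qquad F_m=[0\mid F_{m-1}]+b_m[I_k\mid0].$$

Each has norm at most one. The rows of $F_k$ are successive shifts of the coefficient sequence of $2^{1-k}(1+z)^{k-1}$.

Let $x\in\mathbb R^k$ be the normalized coefficient vector of $(1-z)^{k-1}$. The coefficient vectors of $(1-z^2)^{k-1}$ and $(1-z)^{k-1}$ have equal norms, so

$$\|F_k^\top x\|=2^{1-k}. \tag{7}$$

**Lemma 6 (Adding one unit of time).** *Let $E'$ have $N$ rows and norm at most $5$, with covariance $K'$. Let $K_m$ be $K'$ preceded by $k+m-1$ scalar blocks of size $N$, each equal to $\Gamma$ times the largest eigenvalue after it. Put $E^{(0)}=x\otimes E'$. There are states $E^{(1)},\dots,E^{(k)}$ such that:*

*(i) Under $K_m$, the flow from $E^{(m)}$ reaches $[H\mid E^{(m-1)}]$ at some time at least $b_m$, where $\|H\|_F\le\sqrt{kN}\,\omega$.*

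*(ii) $\|E^{(k)}\|\le\max(1,\|E'\|)+2^{2-k}$.*

**Proof.** Define reference states $\bar E^{(0)}=E^{(0)}$ and $\bar E^{(m)}=[F_m\otimes I_N\mid x\otimes E']$. We construct $E^{(m)}$ inductively with

$$e_m:=\|E^{(m)}-\bar E^{(m)}\|+r\le2^{2k^2m}r\le5k\,2^{-k^3}. \tag{8}$$

Let $Y$ range over the closed spectral-norm ball of radius $r$ about $E^{(m-1)}$. Then $\|Y-\bar E^{(m-1)}\|\le e:=e_{m-1}$ and $\|Y\|\le\sqrt{26}+e\le6$. Form $E^\circ=[0\mid Y]$ with $h$ zero block columns, where $h=k$ if $m=1$ and $h=1$ otherwise.

*Triangular form.* For $m=1$, take $Q=I$ and $T=0$. For $m\ge2$ and $1\le j<k$, the first $j$ block columns of $\bar E^{(m-1)}$ span the first $j$ coordinate blocks. Their least singular value is at least $2^{-k^2}$, by the finite Neumann series for a triangular matrix with diagonal $b_{m-1}\ge2^{1-k}$.

Let $\bar P_j$ project onto that span, and let $P_j$ project onto the span of the first $j$ block columns of $Y$. These projections have equal rank, $P_j$ is continuous in $Y$, and

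$$\|P_j-\bar P_j\|=\|(I-\bar P_j)P_j\|\le2^{k^2+1}e.$$

Set $P_0=\bar P_0=0$ and $P_k=\bar P_k=I$, and define

$$\Omega=\sum_{j=1}^k(P_j-P_{j-1})(\bar P_j-\bar P_{j-1}),\qquad Q=\Omega(\Omega^\top\Omega)^{-1/2}.$$

Then $\|Q-I\|\le2\|\Omega-I\|\le8k2^{k^2}e<1$. Since $\Omega^\top\Omega$ is block diagonal, $Q$ maps the $j$th coordinate block onto the range of $P_j-P_{j-1}$. Block column $j$ of $E^\circ$ lies in the range of $P_{j-1}$. Thus $E^\circ$ has the form required by Lemma 5, with $Q$ and $T$ continuous in $Y$.

*Exact matching.* Run the flow from (6), with $b=b_m$, for the time given in Lemma 5. Let $\Psi(Y)$ be the final state with its first $h$ block columns deleted. Lemma 1 shows that $\Psi$ is continuous, and Lemma 5 gives $\|\Psi(Y)-Y\|\le r$.

The map $Y\mapsto E^{(m-1)}+Y-\Psi(Y)$ therefore sends the ball into itself. Brouwer's theorem gives a fixed point, for which $\Psi(Y)=E^{(m-1)}$. Let $E^{(m)}$ be the state (6) for this $Y$. This proves (i).

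*Norms.* Since $\bar E^{(m)}=[0\mid\bar E^{(m-1)}]+b_m[I\mid0]$,

$$e_m\le e+8k2^{k^2}e+6k/\Gamma+r\le2^{2k^2}e,$$

which proves (8). By (7), $\bar E^{(k)}$ is within $2^{1-k}$ of $[((I-xx^\top)F_k)\otimes I_N\mid x\otimes E']$. The two column groups of this matrix have orthogonal ranges, so its norm is at most $\max(1,\|E'\|)$. Together with (8), this proves (ii). ∎

**Proof of Theorem 2.** Start from the $1\times1$ problem $E'=1$, $K'=1$, and apply Lemma 6 successively $2^k$ times. By (ii), the norm never exceeds $1+2^k2^{2-k}=5$. Take the final state as $E_0=-W_{\rm emp}$. Then

$$d=k^{2^k},\qquad \lambda_{\min}(K)=1,\qquad \kappa=\Gamma^{(2k-1)2^k},$$

so $\log(d\kappa)\le Ck^52^k$.

Embed all intermediate states in the final problem. By (i), they form a chain of $k2^k$ flow segments of total duration at least $2^k$. Each segment ends within $K$-distance $\sqrt{d\kappa}\,\omega$ of the next state. The last state is the embedded scalar problem, which has $K$-norm one.

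By nonexpansiveness, the true trajectory ends within $k2^k\sqrt{d\kappa}\,\omega\le1/2$ of that state. The loss is nonincreasing, so $L(W_{2^k})\ge1/4$. Also $L(0)\le25d\kappa$, which gives the first claim.

For the second, take the largest $k$ for which $Ck^52^k$ is at most the prescribed $\log\kappa$. Rescale the target and time so that $R=1$. The upper bound is Theorem 1(b). ∎

## D Proof of the fixed-step delay

For symmetric $Z$, write $|Z|=(Z^2)^{1/2}$.

**Lemma 7 (Finite entry into a two-cycle).** *Let $H\succ0$, $P_0\succeq0$ and $P_{k+1}=|P_k-H|$. Then $P_k\preceq H$ for all large $k$. For almost every $P_0$, all $P_k$ are invertible, and hence $0\prec P_k\prec H$ for all large $k$.*

**Proof.** Let $N_k$ be the positive part of $P_k-H$, so that $P_{k+1}=H-P_k+2N_k$. Since $\|P_{k+1}\|_F=\|H-P_k\|_F$, every symmetric $Z$ satisfies

$$\|P_{k+1}-(H-Z)\|_F^2=\|P_k-Z\|_F^2-4\langle N_k,H-Z\rangle . \tag{9}$$

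Taking $Z=H/2$ shows that $\sum_k\operatorname{tr}N_k<\infty$. As $P_{k+2}-P_k=2(N_{k+1}-N_k)$, the even and odd subsequences converge. Their limits $Z_0,Z_1$ are positive semidefinite and sum to $H$. Extend $Z_k$ with period two, and let $\rho_k=\|P_k-Z_k\|_F\to0$.

Suppose $(P_k-H)v=\nu v$ for a unit vector $v$ and $\nu>0$. Then $(Z_{k+1}+\nu I)v=(P_k-Z_k)v$, so $\|Z_{k+1}v\|\le\rho_k$. Let $C$ bound the norms of the pseudoinverses of $Z_0$ and $Z_1$. Then $v^\top Z_{k+1}v\le C\rho_k^2$, and (9) with $Z=Z_k$ gives

$$\rho_{k+1}^2\ge(1-4C\operatorname{tr}N_k)\,\rho_k^2 .$$

From some index on, these factors are positive and have a positive product. Since $\rho_k\to0$, we must have $\rho_k=0$ from that index on. Thus $P_k=Z_k\preceq H$.

For the last claim, $Z\mapsto Z^2$ is smooth on symmetric matrices and has nonzero Jacobian almost everywhere. Images and preimages of null sets under it are therefore null. It follows that preimages of null sets under $Z\mapsto|Z|$ are null. By induction, for each $k$ the set of $P_0$ with singular $P_k$ is null. ∎

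**Proof of Theorem 3.** Write $E_k=[X_k\mid Y_k]$ and $L_k=L(W_k)$, so that $X_0=-X_n^\star$ and $Y_0=-Y_n^\star$.

*Uniform bounds.* We have

$$L_k-L_{k+1}=\eta\langle U_k,G_k+G_{k+1}\rangle\ge\eta\big(\|G_k\|_*-\|G_{k+1}\|_*\big).$$

Thus $L_k-\eta\|G_k\|_*$ is nonincreasing. Since $\|G_k\|_*\le\sqrt{d\|K\|L_k}$, the losses are bounded uniformly in $k$ and $n$. Consequently,

$$\|S_k\|\le C_0,\qquad \|Y_kK_n'\|_F^2\le C_0/n. \tag{10}$$

For $\eta\le1$, the constant $C_0$ depends only on $d,c_1,c_2$.

*The population map.* Let $\Phi_\Lambda(X)=X-\eta\operatorname{polar}(X\Lambda)$. If $X\Lambda=OP$ with $O$ orthogonal and $P\succ0$, then

$$\Phi_\Lambda(X)\Lambda=O(P-\eta\Lambda).$$

The factor $P$ therefore follows the recursion of Lemma 7 with $H=\eta\Lambda$. If $0\prec P\prec\eta\Lambda$, the next polar factor is $-O$, so $\Phi_\Lambda^2(X)=X$.

The map $X\mapsto P$ is a submersion on invertible matrices. Hence, for almost every $X^\star$, all iterates $\Phi_\Lambda^k(-X^\star)$ are invertible, and one of them, $\bar X=\Phi_\Lambda^{k_0}(-X^\star)$, satisfies $0\prec P\prec\eta\Lambda$. Fix such an $X^\star$.

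These inequalities are strict. We can thus choose a closed ball $\mathcal B$ about $\bar X$ on which they hold with a uniform margin when $\Lambda$ is replaced by $\Lambda_n$, for all large $n$. On $\mathcal B$, the map $\Phi_{\Lambda_n}^2$ is exactly the identity.

*Part (a).* We have $S_k^2=X_k\Lambda_n^2X_k^\top+Y_k(K_n')^2Y_k^\top$. While $X_k$ lies in a fixed compact set of invertible matrices, (10) gives

$$X_{k+1}=\Phi_{\Lambda_n}(X_k)+O(1/n),\qquad \|Y_{k+1}-Y_k\|_F=\eta\|S_k^{-1}Y_kK_n'\|_F=O(n^{-1/2}). \tag{11}$$

By induction, $X_k\to\Phi_\Lambda^k(-X^\star)$ as $n\to\infty$ for each $k\le k_0$. In particular $X_{k_0}\to\bar X$.

If $X_k\in\mathcal B$, then $X_{k+1}$ lies in a fixed compact set of invertible matrices, near which the maps $\Phi_{\Lambda_n}$ are uniformly Lipschitz. Applying (11) twice gives $X_{k+2}=X_k+O(1/n)$. Every second iterate after $k_0$ therefore stays in $\mathcal B$ for $\Omega(n)$ steps, and (11) holds throughout that time.

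By (2), $\|Y_n^\star K_n'\|_F=O(n^{-1/2})$ and $\|\Delta\|_K^2\ge c_1^2$. During these steps,

$$|\mathrm{mem}(W_{k+1})-\mathrm{mem}(W_k)|=\frac{|\langle Y_{k+1}-Y_k,\,Y_n^\star K_n'\rangle|}{\|\Delta\|_K^2}=O(1/n).$$

Since $\mathrm{mem}(W_0)=0$, this proves $k_{\rm mem}=\Omega(n)$.

*Part (b).* Let $f_k=\|Y_k\|_{K_n'}^2$, so that $c_1^2\le f_0\le c_2^2$. The fluctuation update is $-\eta S_k^+Y_kK_n'$, which has Frobenius norm at most $\eta\sqrt d$. The range of $Y_kK_n'$ lies in that of $S_k$. By (10),

$$f_{k+1}\le f_k-\frac{2\eta c_1}{C_0n}f_k+\frac{\eta^2dc_2}{n}.$$

Cauchy–Schwarz gives $\mathrm{mem}(W_k)\ge1-\sqrt{f_k/f_0}$. Hence $f_k>c_1^2/4$ for all $k<k_{\rm mem}$. Put $\eta_0=\min\{1,\,c_1^3/(4C_0dc_2)\}$. For $\eta\le\eta_0$, each step before $k_{\rm mem}$ lowers $f_k$ by at least $\eta c_1^3/(4C_0n)$. Therefore

$$k_{\rm mem}\le\frac{4C_0c_2^2}{\eta c_1^3}\,n.\qquad∎$$
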